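# On the Minimum Public Discussion for Secure Message Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and a receiver share an authentic public channel and $n$ wires, up to $t$ of which are controlled by an unbounded adversary. When $t<n\le 2t$, secure message transmission is impossible without the public channel. We determine how much has to be said on it. Let $k=\lfloor n/(n-t)\rfloor$. For every message length and every sufficiently small positive error, the answer is $\Theta(\log k)$ bits.

Our protocol has perfect privacy and a wire transmission rate of optimal order. Its whole public discussion is one of $k^2-k+1$ symbols from the receiver, followed by one of $k$ symbols from the sender. Among protocols with two prescribed public rounds and errors below $k^{-k-1}/5$, this is within one bit of optimal.

We also determine the price of limiting the rounds. For fixed $n$ and $t$, and privacy and reliability errors $2^{-\kappa}$, the least public communication in $r\ge3$ rounds has the order of the $(r-2)$-fold iterated logarithm of $\kappa$, whatever the message length.

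## I. Introduction

Dolev, Dwork, Waarts and Yung [1] asked when a sender $\mathcal S$ and a receiver $\mathcal R$, joined only by $n$ disjoint *wires*, can communicate privately and reliably although $t$ wires are corrupted. Perfect *secure message transmission* (SMT) is possible exactly when $n>2t$.

Franklin and Wright [2] allowed a privacy error $\varepsilon$ and a reliability error $\delta$. Small errors alone do not move the threshold, but together with a broadcast channel they make one honest wire sufficient. Garay and Ostrovsky [3] used this version of the problem, *SMT by public discussion* (SMT-PD), for secure computation on sparse networks. There the public channel must itself be emulated by an agreement protocol, so it is the resource one most wants to save.

Shi, Jiang, Safavi-Naini and Tuhin [4] counted its invocations. For $n\le 2t$ they proved that three rounds are needed, and that one invocation by a prescribed player is not enough (see also Koshiba and Sawada [6]). Their three-round protocol puts more than $m$ bits on the public channel for an $m$-bit message. They asked for a round optimal protocol with optimal communication on both the wires and the public channel.

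Garay, Givens and Ostrovsky [5] showed that the optimal wire communication for long messages is $\Theta(mn/(n-t))$. They also made the public communication logarithmic in $m$. Their protocol publishes a check for every wire, so its public communication also grows with $n$ and $1/\delta$. To our knowledge this is the best earlier bound, and the true amount of public communication has remained open.

*Related models:* Gemmell and Naor [8] and Naor, Segev and Smith [9] authenticate $m$-bit messages over one insecure channel in about $\log^*m$ rounds, using a short key or a short authentic string. The string needs about $2\log(1/\delta)$ bits [9], and the adversary can force an abort. Hirt, Maurer and Raykov [10] amplify a small broadcast channel among mutually distrustful parties. Wang and Safavi-Naini [7] extend SMT-PD to adversaries that read and write different sets of wires, and treat public discussion as free.

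**Table I.** Public communication of SMT-PD for $t<n\le2t$. Here $k=\lfloor n/(n-t)\rfloor$, and $\lg^{(j)}$ is the $j$-fold iterated logarithm, truncated below at 1.

| Type | Rounds | Public bits | Source |
|---|---|---|---|
| $\varepsilon+4\delta\le 1/8$ | any | $\ge 2\log k-1$ | Theorem 1 |
| $\varepsilon+4\delta<k^{-k-1}$, two prescribed invocations with fixed alphabets | any | $>\log(k^3-k^2+k)-1$ | Theorem 2 |
| $(2^{-\kappa},2^{-\kappa})$ | $r\ge3$ | $\ge\lg^{(r-2)}(\kappa-3)-3$ | Theorem 3 |
| $(0,2^{-\kappa})$ | $\log^*(m+n+\kappa)+O(\log^*n+k^2\log k)$ | $\le\log(k^3-k^2+k)$ | Theorem 4 |
| $(0,2^{-\kappa})$ | $r\ge3$ | $O(n^2\lg^{(r-2)}(m+n+\kappa))$ | Theorem 5 |
| $(2^{-\kappa},2^{-\kappa})$ | $r\ge3$ | $O(n^2\lg^{(r-2)}(n+\kappa))$ | Theorem 6 |

### A. Our Results

Our main result is that, up to a constant factor, the public communication needed depends only on the fraction of honest wires. For every $m\ge1$, $\delta>0$ and $\varepsilon+4\delta\le1/8$, it lies between $2\log k-1$ and $3\log k$ bits.

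Thus a constant number of public bits suffices against any constant fraction of corrupted wires below one, however long the message and however small the error. For $n/2\le t<2n/3$, one ternary symbol and one bit are enough.

Our protocol invokes the public channel twice. We prove that with two prescribed invocations and $\varepsilon+4\delta<k^{-k-1}$, the first alphabet must have more than $k(k-1)/2$ symbols and the second at least $k$. The protocol is therefore within one bit of the best in this class.

We then fix $n$ and $t$ and bound the number of rounds. With both errors equal to $2^{-\kappa}$, the optimum for $r\ge3$ rounds is $\Theta(\lg^{(r-2)}\kappa)$ public bits for every $m$. Three rounds therefore cost $\Theta(\log\log(1/\delta))$ bits, and constant cost is reached at $\log^*\kappa\pm O(1)$ rounds.

All our protocols have wire transmission rate $O(n/(n-t))$ for long messages. The case $r=3$ thus answers the question of [4] for each fixed number of wires, up to constant factors.

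### B. Discussion

A player who groups the wires by their content sees at most $k$ plausible partners. Each of these may claim $k-1$ other plausible partners of its own. The public symbols must distinguish the real partner from the rest, so they behave like a coloring of a graph of degree $k(k-1)$. This link with distributed coloring drives both the upper and the lower bounds.

The protocols adapt the color reductions of Cole and Vishkin [11], Linial [12], and Kuhn and Wattenhofer [13] to partners that may be fictitious. Selecting a value from a list known to the other party is the problem studied by Orlitsky [14]. Our cross-checks between wires are a form of the information checking of Rabin and Ben-Or [15].

The lower bounds use covering networks in the style of Fischer, Lynch and Merritt [16], which extend the swapped executions of [2], [4]. Theorem 2 is inspired by the determinacy method of Marks [17], with a Nash equilibrium taking the place of a winning strategy. Related lower bounds for coloring hypertrees appear in [18]. Lemma 2 is a version of bounds of Naor [19] and of Alon and Feldheim [20].

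### C. Organization

Section II fixes the model. Section III contains the lower bounds and Section IV the protocols. Section V lists what remains open.

## II. Preliminaries

### A. Model and Notations

*Network model.* The wires and the public channel are two-way. The public channel can be read, but not altered, by the adversary. A protocol has $r$ synchronous rounds, each with a prescribed initiator. In round $s$ the initiator sends a string on every wire and one symbol from a finite set $\Sigma_s$ on the public channel.

Round $s$ is an *invocation* if $|\Sigma_s|>1$. If a player may choose whether to speak, silence counts as a symbol, so timing carries no free information.

Coins and wire messages range over finite sets. A blocked or ill-formed message is read as a fixed well-formed default. A player's messages and output are functions of its input, its coins and what it has received. We take these functions to be defined on all arguments.

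*Adversary model.* The adversary $\mathcal A$ is unbounded and fully controls up to $t$ wires. It sees the public symbol and the traffic on its wires before deciding what they deliver in that round. Our protocols tolerate *adaptive* corruption, even if corrupting a wire reveals its past traffic. Our lower bounds use only *static* corruption.

*Notations.* Throughout, $t<n\le2t$ and
$$h=n-t,\qquad k=\lfloor n/h\rfloor\ge2,\qquad \eta=\varepsilon+4\delta .$$
Messages have $m\ge1$ bits, $\kappa$ is a positive integer, and $[n]=\{1,\dots,n\}$. Logarithms are binary. We put $\lg x=\log\max(x,2)$, write $\lg^{(j)}$ for its $j$-fold iterate, and let $\log^*x$ be the least $j$ with $\lg^{(j)}x\le1$. Towers are defined by $T_0(x)=x$ and $T_{j+1}(x)=2^{T_j(x)}$.

### B. Definitions

**Definition 1.** A protocol is an $(\varepsilon,\delta)$-*SMT-PD protocol* if the following hold for every adversary.

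- **Privacy:** For any two messages and any fixed coins of $\mathcal A$, the two views of $\mathcal A$ are at statistical distance at most $\varepsilon$.
- **Reliability:** For every message, $\mathcal R$ outputs it with probability at least $1-\delta$.

By privacy, a message drawn uniformly from two fixed values cannot be guessed with probability above $(1+\varepsilon)/2$.

**Definition 2.** The *public transcript* of an execution is its sequence of public symbols. If $N$ public transcripts can occur, over all messages, coins and adversaries, the *public cost* of the protocol is $\log N$.

A protocol that sends $b$ public bits on a fixed schedule has public cost at most $b$.

## III. Public Communication Complexity of SMT-PD Protocols

Fix an $(\varepsilon,\delta)$-SMT-PD protocol and two distinct messages. Partition the wires into *bundles* $B_1,\dots,B_k$ of at least $h$ wires each.

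A *network* is a finite graph whose vertices are copies of $\mathcal S$, copies of $\mathcal R$ and auxiliary machines. Each edge has a label $j\in[k]$ and carries the traffic of $B_j$. The edges at a copy have distinct labels, and its remaining bundles are blocked. An edge between two copies always joins a copy of $\mathcal S$ to a copy of $\mathcal R$, and is called a *link*. All vertices have independent coins. Each copy of $\mathcal S$ holds an independent uniform choice between the two messages.

For a link $e$, the experiment $\mathrm{Run}(e)$ executes all vertices together. The public symbols produced by the endpoints of $e$ are delivered to all copies of the opposite player. Those produced by other copies are discarded. Let $\tau(e)$ be the resulting public transcript. All runs use the same coins and messages.

For the endpoints of $e$, this run is an actual execution of the protocol. The adversary corrupts the at most $t$ wires outside the bundle of $e$ and simulates all other vertices.

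Induction on the rounds gives the following fact.

> $(*)$ The transcripts $\tau(e)$ and $\tau(e')$ agree through round $s$ if and only if, in $\mathrm{Run}(e)$, the endpoints of $e'$ produce the symbols of $\tau(e)$ through round $s$. In that case every vertex has the same view after round $s$ in both runs.

All three lower bounds rest on the next lemma. It says that links with a common endpoint rarely have the same transcript.

**Lemma 1.** *Let $e_1,\dots,e_d$ be links from a copy $v$ to distinct copies $u_1,\dots,u_d$. The expected number of $j$ such that $\tau(e_j)=\tau(e_l)$ for some $l\ne j$ is at most $d\eta$.*

*Proof.* Group the indices by transcript, and let $\pi(j)$ be the cyclic successor of $j$ in its group. Then $\pi$ is a permutation. Put $p_j=\Pr[\pi(j)\ne j]$, and let $E_j$ be the event that transmission along $e_j$ fails in $\mathrm{Run}(e_j)$. The *value* of a copy is its message if it is a sender, and its output if it is a receiver.

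The adversary of $\mathrm{Run}(e_j)$ simulates every $u_l$ with $l\neq j$, so by $(*)$ it knows $\pi(j)$. If $\pi(j)\ne j$, it guesses that the real message is the value of $u_{\pi(j)}$. Otherwise it guesses by a fair coin.

Suppose $\pi(j)\ne j$ and neither $E_j$ nor $E_{\pi(j)}$ occurs. The two runs coincide, so $u_j$, $v$ and $u_{\pi(j)}$ have the same value and the guess is right. Hence
$$\frac{1-p_j}2+p_j-\Pr[E_j]-\Pr[E_{\pi(j)}]\le\frac{1+\varepsilon}2 .$$
Since $\pi$ is always a permutation, $\sum_j\Pr[E_{\pi(j)}]=\sum_j\Pr[E_j]\le d\delta$. Summing over $j$ gives $\sum_jp_j\le d(\varepsilon+4\delta)$. ∎

### A. Lower Bound for Arbitrary Protocols

**Theorem 1.** *Let $\eta\le1/2$. Every $(\varepsilon,\delta)$-SMT-PD protocol has $N\ge(1-2\eta)^2k^2$ public transcripts. Moreover, for each player, the product of $|\Sigma_s|$ over the rounds it initiates is at least $(1-\eta)k$.*

Each player has to single itself out among $k$ candidates. The proof shows that the two costs add, even when the amount each player says varies between executions.

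*Proof.* Take $k$ copies of each player, and join the $a$-th sender to the $b$-th receiver by a link with label $a+b \pmod k$.

By $(*)$, two distinct transcripts of links at the same receiver first differ in a round of $\mathcal S$. By Lemma 1, the expected number of distinct transcripts at that receiver is at least $(1-\eta)k$. This and the symmetric argument prove the second assertion.

For a prefix $p$, let $N(p)$ count the possible transcripts extending it. Define
$$w_S(\tau)=\prod_{s\text{ a round of }\mathcal S}\frac{N(\tau_{\le s})}{N(\tau_{<s})},$$
and define $w_R$ in the same way. Then $w_S(\tau)w_R(\tau)=1/N$.

Let $\mathcal T$ be a set of transcripts, any two of which first differ in a round of $\mathcal S$. We claim that $\sum_{\tau\in\mathcal T}w_S(\tau)\le1$. To see this, grow a random prefix $p$. In a round of $\mathcal S$, append $c$ with probability $N(pc)/N(p)$. In a round of $\mathcal R$, append the next symbol shared by the members of $\mathcal T$ extending $p$, and stop if there are none. Each $\tau\in\mathcal T$ is produced with probability $w_S(\tau)$, which proves the claim.

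Call a link *clean* if no other link sharing an endpoint with it has the same transcript. Lemma 1, applied at all $2k$ copies, shows that some choice of coins and messages gives at least $(1-2\eta)k^2$ clean links. Apply the claim to the clean links at each receiver, and its analogue at each sender. We obtain
$$\frac{(1-2\eta)k^2}{\sqrt N}\le\sum_{e\text{ clean}}\frac{w_S(\tau(e))+w_R(\tau(e))}2\le k .\qquad∎$$

### B. Lower Bound for Two Invocations

**Theorem 2.** *Let $\eta<k^{-k-1}$. Suppose an $(\varepsilon,\delta)$-SMT-PD protocol, with any number of rounds, has exactly two invocations. Let their alphabets have sizes $q_1$ and $q_2$, in this order. Then $q_1\ge k(k-1)/2+1$ and $q_2\ge k$.*

The idea is that a single bundle can keep the first speaker away from only about a $1/k$ fraction of its alphabet. If the alphabet is small, many copies of that speaker can be steered into a set too small to keep them apart.

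*Proof.* By Theorem 1, each player makes one of the invocations and $q_1,q_2\ge k$. Let player $P$ make the first, in round $s_0$, with alphabet $\Sigma$.

Call $C\subseteq\Sigma$ *forcible at $j$* if some machine, attached to a copy of $P$ on all bundles other than $B_j$, has the following property. Against every strategy on $B_j$, the symbol produced by the copy in round $s_0$ lies in $C$ with probability at least $1/k$. Here a strategy on $B_j$ sees only the traffic of $B_j$.

**Claim 1.** *If $C_1\cup\dots\cup C_k=\Sigma$, then $C_j$ is forcible at $j$ for some $j$.*

Consider a game with $k$ participants. Participant $j$ chooses a strategy on $B_j$ facing a common copy of $P$, and loses one unit if the symbol lies in $C_j$. Every finite game has an equilibrium in independent mixed strategies [21]. At such an equilibrium the expected losses sum to at least 1. So some participant $j$ loses at least $1/k$ and cannot do better by deviating. The strategies of the others form the required machine.

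**Claim 2.** *If $|C|\le a\le k-1$, then $C$ is forcible at no more than $a$ indices.*

Suppose it is forcible at $a+1$ indices. Take a copy $v$ of the other player. For each of these indices $j$, link $v$ along $B_j$ to a copy $u_j$ of $P$ with its forcing machine. All runs coincide before round $s_0$. Let $c_j$ be the symbol that $u_j$ produces in round $s_0$.

For a partial history $y$ of the traffic on link $j$, let $V_j(y)$ be the least conditional probability of $c_j\in C$ over all strategies continuing from $y$. Initially $V_j\ge1/k$.

Fix the coins of $v$. Each link history then constrains only the randomness of its own branch, so the branches are independent given the histories. When $v$ sends, no $V_j$ decreases. When the $u_j$ send, the new values of the $V_j$ are conditionally independent, and their means are the old values. Thus $\prod_jV_j$ is a submartingale.

After round $s_0-1$, this product is the conditional probability that every $c_j$ lies in $C$. That event therefore has probability at least $k^{-a-1}\ge k^{-k}$. When it occurs, two of the $c_j$ are equal. The only other invocation is made by $v$, so the two links have the same transcript. Lemma 1 now gives $2k^{-k}\le k\eta$, a contradiction. This proves Claim 2.

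Now suppose $q_1\le1+2+\dots+(k-1)$. Cover $\Sigma$ by sets $D_1,\dots,D_{k-1}$ with $|D_a|\le a$. For $a=k-1,\dots,1$ in turn, assign $D_a$ to an unused index at which it is not forcible. This is possible because Claim 2 leaves at least $k-a$ such indices and only $k-1-a$ have been used. Assign the empty set to the last index. The resulting cover contradicts Claim 1. ∎

### C. Lower Bound for $r$-Round Protocols

**Theorem 3.** *Let $r\ge3$. An $r$-round $(\varepsilon,\delta)$-SMT-PD protocol with $N$ public transcripts has $\eta\ge 2^{-T_{r-3}(8N)}$. In particular, if $\varepsilon,\delta\le2^{-\kappa}$, its public cost is at least $\lg^{(r-2)}(\kappa-3)-3$.*

We place the copies on a path. A transcript depends only on nearby coins, and such a rule cannot give neighbors different values too reliably. The following lemma, proved in the Appendix, makes this precise.

**Lemma 2.** *Let $d\ge2$, let $U_1,U_2,\dots$ be independent and identically distributed, and let $f$ take at most $N$ values. Then*
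$$\Pr[f(U_1,\dots,U_d)=f(U_2,\dots,U_{d+1})]\ge2^{-T_{d-2}(8N)}.$$

*Proof of Theorem 3.* Take copies $\mathcal S_i,\mathcal R_i$ for $|i|\le r+1$. Join $\mathcal S_i$ to $\mathcal R_i$ with label 1, and $\mathcal R_i$ to $\mathcal S_{i+1}$ with label 2. Let $U_i$ be the coins and message of the pair $\mathcal S_i,\mathcal R_i$. Let $Z_i$ be the first $r-1$ symbols of $\tau(\mathcal S_i\mathcal R_i)$.

Given the earlier public symbols, what a vertex sends in round $s$ depends only on the randomness within distance $s-1$. By induction, $Z_i$ depends only on the randomness within distance $r-2$ of the endpoint that initiates round $r-1$. Indeed, the other endpoint contributes symbols only up to round $r-2$, and its ball of radius $r-3$ lies inside that ball.

These $2r-3$ vertices lie in $r-1$ consecutive pairs. Lemma 2 with $d=r-1$ gives $\Pr[Z_0=Z_1]\ge2^{-T_{r-3}(8N)}$.

If $Z_0=Z_1$, then by $(*)$ the middle link $\mathcal R_0\mathcal S_1$ has the same first $r-1$ symbols. Its endpoint that initiates round $r$ also belongs to one of the two outer links. Those two links then have the same full transcript. Lemma 1 with $d=2$ gives $\Pr[Z_0=Z_1]\le\eta$.

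Finally, $\eta\le5\cdot2^{-\kappa}$ implies $\kappa-3\le T_{r-3}(8N)$. Apply $\lg^{(r-2)}$ to both sides. ∎

## IV. SMT-PD Protocols with Small Public Cost

### A. Reliable Transmission with One Public Symbol

We first send an arbitrary string reliably, but not privately.

**Lemma 3.** *There is a deterministic polynomial time procedure by which $\mathcal R$ conveys any $\ell$-bit string to $\mathcal S$ without error. It has $O(\log^*\ell+k^2\log k)$ rounds. Its only invocation is the last round, in which $\mathcal R$ sends one of $k^2-k+1$ symbols.*

*Proof.* Put $d=k(k-1)$. The procedure is a sequence of two-round steps. At the start of a step, $\mathcal R$ holds a value $x$ from a known domain.

1. $\mathcal R$ sends $x$ on every wire. $\mathcal S$ forms the set $L$ of values that arrive on at least $h$ wires. Then $x\in L$ and $|L|\le k$.
2. $\mathcal S$ sends $L$ on every wire. $\mathcal R$ keeps the sets of size at most $k$ that contain $x$ and arrive on at least $h$ wires. Let $W$ be their union with $x$ removed.

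At most $k$ sets are kept, and $L$ is one of them. Hence $|W|\le d$ and $L\setminus\{x\}\subseteq W$. Now $\mathcal R$ replaces $x$ by a value $x'$ such that $x'$ and $L$ determine $x$. We use two rules.

*First rule.* Read the $\ell$-bit strings as polynomials of degree less than $\ell$ over the field with $2^{\lceil\log d\ell\rceil}$ elements. At some point $\alpha$, the polynomial $x$ differs from every member of $W$. Put $x'=(\alpha,x(\alpha))$. Only one member of $L$ matches $x'$.

The new length is $2\lceil\log d\ell\rceil$. This is at most $4\log\ell+2$ when $\ell\ge d$, and is $O(\log k)$ otherwise. So $O(\log^*\ell)$ steps bring the length to $O(\log k)$.

*Second rule.* Suppose the domain is split into groups of a common size greater than $d+1$. We delete the top element of each group. If $x$ is not a top element, put $x'=x$. Otherwise let $x'$ be a remaining element of its group outside $W$. In the first case $x'\in L$. In the second case $x'\notin L$, and $x$ is the top element of the group of $x'$.

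Embed the domain left by the first rule in $2^j$ groups of size $d+1$, where $j=O(\log k)$. Merging the groups in pairs and applying the second rule $d+1$ times halves their number. After $j(d+1)$ steps, only $d+1$ values remain.

$\mathcal R$ announces its final value publicly. $\mathcal S$ undoes the steps in reverse order, using its stored sets $L$. ∎

### B. Our Construction

Let $\rho=\kappa+\lceil\log n\rceil+2$, so that $4n2^{-\rho}\le2^{-\kappa}$. Let $F$ be the field with $2^w$ elements, where $w=\lceil\log(15mn\rho)\rceil$. Put
$$J=\lceil m/(hn\rho w)\rceil,\qquad a=3Jn\rho,\qquad D=a+2n\rho .$$
Since $3D\le|F|$, we can fix disjoint sets $X,Y\subseteq F$ with $|X|=2D$ and $|Y|=a$. Fix also distinct nonzero $\gamma_1,\dots,\gamma_n\in F$.

We use polynomial authentication tags in the manner of Wegman and Carter [22]. For $x\in F^\rho$ and a vector $u$ over $F$ of length at most $5n\rho$, let $\langle u\rangle_x\in F^\rho$ have $p$-th coordinate $\sum_{l\ge1}u_lx_p^l$. A nonconstant polynomial of degree at most $5n\rho$ takes a given value on at most half of $F$. Hence, for $u\ne u'$ of equal length and every $c$,
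$$\Pr_x\big[\langle u'\rangle_x-\langle u\rangle_x=c\big]\le2^{-\rho}.\tag{1}$$
The *tag* of $u$ under the key $(x,b)\in F^{2\rho}$ is $b+\langle u\rangle_x$.

The protocols begin with the set-up of Fig. 1, in which the players alternate. It puts a secret on each wire and then compresses the evidence of tampering, by one logarithm per round.

> **Fig. 1. Set-up.**
>
> *Round 1.* The initiator, called the dealer, picks uniform polynomials $f_1,\dots,f_n$ over $F$ of degree less than $D$. On wire $j$ it sends $f_j$ and, for each $i\in[n]$, $\rho$ *samples* $(\alpha,f_i(\alpha))$. All sample points are independent and uniform in $X$.
>
> Let $f_i'$ be the polynomial that arrives on wire $i$. The dealer's copy of the secret $\sigma_i\in F^a$ is $f_i|_Y$. The other player's copy is $f'_i|_Y$.
>
> *Round 2.* The initiator sends a table $y_2$ on every wire. If some sample $(\alpha,\beta)$ of $f_i$ received on wire $j$ has $\beta\ne f_i'(\alpha)$, entry $(i,j)$ is $(\alpha,f_i'(\alpha))$ for the first such sample. Otherwise the entry is empty.
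>
> In this round, a table *confirms* wire $i$ if every nonempty entry $(\alpha,\beta)$ in row $i$ has $\beta=f_i(\alpha)$.
>
> *After round $s\ge2$.* The recipient lets $z_i$ be the string received on wire $i$ if that string confirms wire $i$. Otherwise $z_i=\bot$.
>
> *Round $s+1$.* That player picks a list $I$ of $n$ bit positions on which the distinct strings among the $z_i$ have distinct restrictions. It sends $y_{s+1}=(I,z_1|_I,\dots,z_n|_I)$ on every wire, where $\bot|_I=\bot$.
>
> In this round, a string $(I,v_1,\dots,v_n)$ *confirms* wire $i$ if $v_i=y_s|_I$.

The list $I$ can be found greedily: while two strings are not separated, adding a position where they differ increases the number of distinct restrictions. In every round, the recipient has the data needed to test confirmation.

The length $\ell_s$ of $y_s$ satisfies $\ell_2=n^2(2w+1)$ and $\ell_{s+1}=n\lceil\log\ell_s\rceil+n(n+1)$. By induction, with an absolute implied constant,
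$$\ell_s=O\big(n^2\lg^{(s-2)}w\big).\tag{2}$$

Let $G_s$ be the set of wires confirmed by the true string $y_s$.

**Lemma 4.** *(i) For $s\ge2$, the set $G_s$ contains every wire that is uncorrupted through round $s-1$. With the $z_i$ formed after round $s$, we have $G_{s+1}=\{i:z_i=y_s\}\subseteq G_s$.*

*(ii) Except with probability $n2^{-\rho}$, we have $f_i'=f_i$ for all $i\in G_2$.*

*Proof.* (i) A wire uncorrupted in round 1 has $f_i'=f_i$, so it lies in $G_2$. Assume the first assertion for $s$. Every wire uncorrupted through round $s$ then has $z_i=y_s$, and such a wire exists. Thus $I$ separates $y_s$ from all other strings among the $z_i$. This gives the formula for $G_{s+1}$, and with it the first assertion for $s+1$. Finally, $z_i=y_s$ is possible only if $y_s$ confirms wire $i$.

(ii) Let $j$ be the first wire still uncorrupted at the end of round 1. Condition on the polynomials and on the view of $\mathcal A$ at that time. This fixes every $f_i'$ and leaves the sample points on wire $j$ uniform.

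If $f_i'\ne f_i$, the two agree on less than half of $X$. Except with probability $2^{-\rho}$, entry $(i,j)$ is then a pair $(\alpha,f_i'(\alpha))$ with $f_i'(\alpha)\ne f_i(\alpha)$, so $i\notin G_2$. Sum over $i$. ∎

The protocols end with the round in Fig. 2. Before it, $\mathcal S$ knows a set $G$ of wires. The public symbol of the round identifies $G$ to $\mathcal R$.

> **Fig. 2. Delivery.**
>
> 1. From its own copies of the secrets, each player computes
> $$K=\Big(\sum_{i\in G}\gamma_i^{\,l}\sigma_i\Big)_{0\le l<h}\in F^{3Jhn\rho}.$$
> It cuts from $K$ a pad of $Jhn\rho$ elements and, for each wire $i$, vectors $x_i,b_{i1},\dots,b_{iJ}\in F^\rho$.
> 2. $\mathcal S$ writes the message as $Jhn\rho$ field elements and adds the pad, obtaining $C$. It encodes $C$ with a Reed–Solomon code of length $n$ and dimension $h$. The share of wire $i$ is $(c_{i1},\dots,c_{iJ})$, with $c_{ij}\in F^{n\rho}$.
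> 3. On wire $i$, $\mathcal S$ sends each $c_{ij}$ with its tag under $(x_i,b_{ij})$.
> 4. $\mathcal R$ discards every share that has a wrong tag. It decodes from $h$ remaining shares and subtracts the pad. If fewer remain, it outputs a default.

**Protocol $\Pi_1$.** Let $s=\log^*(m+n+\kappa)+2$.

1. Run $s$ rounds of the set-up, choosing the dealer so that $\mathcal S$ initiates round $s$.
2. $\mathcal R$ conveys $(z_1,\dots,z_n)$ to $\mathcal S$ by Lemma 3.
3. $\mathcal S$ puts $G=\{i:z_i=y_s\}=G_{s+1}$. By Lemma 4, $y_s$ is one of the at most $k$ strings that occur at least $h$ times among the $z_i$. $\mathcal S$ announces which one, and performs the delivery in the same round.

**Protocol $\Pi_2$**, for $r\ge3$ rounds.

1. Run $r-1$ rounds of the set-up, choosing the dealer so that $\mathcal R$ initiates round $r-1$. The string $y_{r-1}$ is sent on the public channel instead of the wires.
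2. $\mathcal S$ announces $G=G_{r-1}$, and performs the delivery in the same round.

**Theorem 4.** *$\Pi_1$ is a polynomial time $(0,2^{-\kappa})$-SMT-PD protocol. It has two invocations, with alphabets of sizes $k^2-k+1$ and $k$. It takes $\log^*(m+n+\kappa)+O(\log^*n+k^2\log k)$ rounds and sends $O(mn/h)+\mathrm{poly}(n,\kappa,\log m)$ bits on the wires.*

**Theorem 5.** *For every $r\ge3$, $\Pi_2$ is a polynomial time $r$-round $(0,2^{-\kappa})$-SMT-PD protocol. It has two invocations, which together carry $O(n^2\lg^{(r-2)}(m+n+\kappa))$ bits. It sends $O(mn/h)+\mathrm{poly}(n,\kappa,r,\log m)$ bits on the wires.*

*Proof of Theorems 4 and 5.*

**Perfect privacy.** Fix the coins of $\mathcal A$. Let $Z$ consist of $C$ and all tags of the delivery. Let $V_0$ consist of:

- all samples sent in round 1;
- for each $i$, the values of $f_i$ at the points of the samples of $f_i$ that were received;
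- the indices and polynomials $f_i$ of the wires corrupted at any time.

Take a value $(v,\zeta)$ of $(V_0,Z)$ that occurs for some message. Let $H$ be the corresponding set of wires that are never corrupted. Let $A$ be the event that the dealer's choices agree with $v$. This event fixes the sample points and every $f_i$ with $i\notin H$. For $i\in H$, it fixes at most $2n\rho$ values of $f_i$, all at points of $X$.

On $A$, the view and actions of $\mathcal A$ before the delivery are determined, by induction on time:

- The contents of the wires outside $H$ in round 1 are given by $v$.
- The table $y_2$ uses only the received samples and the values of the $f_i'$ at their points.
- For $i\in H$, we have $z_i=y_s$ after each round $s$, by Lemma 4(i). For $i\notin H$, the confirmation test uses only $f_i$ or an earlier $y_s$.
- All other steps, including those of Lemma 3, are deterministic.

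The view of the delivery is then determined by $Z$. So $(V_0,Z)$ determines the whole view of $\mathcal A$. Moreover, for every message, $(V_0,Z)=(v,\zeta)$ holds exactly when $A$ holds and $Z=\zeta$.

Now condition on $A$. The set $G$ is fixed and contains $H$. The copies held by $\mathcal S$ of the secrets outside $H$ are fixed. The secrets of the wires in $H$ are independent and uniform, because $D=a+2n\rho$ and $X\cap Y=\emptyset$.

Since $|H|\ge h$ and any $h$ columns of the matrix $(\gamma_i^l)$ are independent, the key $K$ of $\mathcal S$ is uniform. Hence $(Z,x_1,\dots,x_n)$ is uniform given $A$, whatever the message. It follows that $\Pr[(V_0,Z)=(v,\zeta)]$ does not depend on the message, which is perfect privacy. It also follows that the $x_i$ are uniform given $(V_0,Z)$.

**Reliability.** We have $G\subseteq G_2$. By Lemma 4(ii), the players compute the same $K$ except with probability $n2^{-\rho}$.

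The delivered shares and tags are functions of $(V_0,Z)$. By (1), an altered share passes under the key of $\mathcal S$ with probability at most $2^{-\rho}$. Except with total probability $2n2^{-\rho}$, all shares kept by $\mathcal R$ are therefore correct, and they include those of the at least $h$ wires in $H$.

**Complexity.** Round 1 and the delivery send $O(Jn\rho w)=O(m/h+n\rho w)$ bits per wire. Every other round sends $\mathrm{poly}(n,w)$ bits. All computations take polynomial time.

We have $w=O(\lg(m+n+\kappa))$. In $\Pi_1$, (2) gives $\ell_s=O(n^2)$, so Lemma 3 is applied to $O(n^3)$ bits. In $\Pi_2$, the public channel carries $\ell_{r-1}+n$ bits, and (2) gives the stated bound. ∎

Theorems 1 and 4 together give the main result.

**Corollary 1.** *Let $m\ge1$, $\delta>0$ and $\varepsilon+4\delta\le1/8$. The least public cost of an $(\varepsilon,\delta)$-SMT-PD protocol for $m$-bit messages is at least $2\log k-1$ and less than $3\log k$.*

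### C. Removing the Message Length in $r$ Rounds

The public cost of $\Pi_2$ still depends on $m$. We remove this dependence without adding a round, at the price of a privacy error $2^{-\kappa}$. The set-up now supplies only one authentication key per wire. The long secrets travel in blocks, and each block contains the key that protects the check of the next.

**Protocol $\Pi_3$.** Take $w=\lceil\log(15n\rho)\rceil$, and define $J$ by the same formula as before. Run step 1 of $\Pi_2$ with $a=2\rho$ and $D=a+2n\rho$. Regard the secret of wire $i$ as an authentication key $g_{i0}$. Add the following steps.

1. *Round $r-2$.* For $j=1,\dots,J$, $\mathcal S$ sends on wire $i$ a uniform block $(u_{ij},e_{ij})$. Here $e_{ij}\in F^\rho$, and $u_{ij}=(p_{ij},g_{ij})$ consists of a payload $p_{ij}\in F^{3n\rho}$ and a key $g_{ij}\in F^{2\rho}$. Primes denote what $\mathcal R$ receives.
2. *Round $r-1$.* For each $j$, $\mathcal R$ picks a uniform $\xi_j\in F^\rho$ and forms the report
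$$Q_j=\big(\xi_j,\ (e'_{ij}+\langle u'_{ij}\rangle_{\xi_j})_{i\in[n]}\big).$$
On every wire it sends each $Q_j$ with $n$ tags, one under its copy of each key $g_{l,j-1}$, $l\in[n]$.
3. *Round $r$.* $\mathcal S$ puts $G^0=G_{r-1}$. For $j=1,\dots,J$, it lets $G^j$ consist of the wires $i\in G^{j-1}$ on which the $j$-th report, as received, passes two tests:
   - its tag under $g_{l,j-1}$ is valid for every $l\in G^{j-1}$;
   - its $i$-th check value equals $e_{ij}+\langle u_{ij}\rangle_\xi$, where $\xi$ is its first component.

   $\mathcal S$ announces $G=G^J$ and performs the delivery with $\sigma_i=(p_{i1},\dots,p_{iJ})$.

**Theorem 6.** *For every $r\ge3$, $\Pi_3$ is a polynomial time $r$-round $(2^{-\kappa},2^{-\kappa})$-SMT-PD protocol. It has two invocations, which together carry $O(n^2\lg^{(r-2)}(n+\kappa))$ bits. It sends $O(mn/h)+\mathrm{poly}(n,\kappa,r)$ bits on the wires.*

The error does not grow with $J$, because only the first alteration on each wire has to be detected.

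*Proof.* Let $H'$ be the set of wires uncorrupted at the end of round $r-1$, and let $l$ be its least member. Consider three events.

- $E_1$: The two copies of $g_{i0}$ differ for some $i\in G^0$.
- $E_2$: On some wire $i$, the first altered block $j$ satisfies $e'_{ij}+\langle u'_{ij}\rangle_{\xi_j}=e_{ij}+\langle u_{ij}\rangle_{\xi_j}$.
- $E_3$: On some wire, the first altered report, say the $j$-th, arrives with a valid tag under $g_{l,j-1}$.

Lemma 4 gives $\Pr[E_1]\le n2^{-\rho}$.

The $\xi_j$ are chosen after the blocks arrive. If only $e_{ij}$ was altered, the equality in $E_2$ is impossible. Otherwise (1) applies. So $\Pr[E_2]\le n2^{-\rho}$.

For $E_3$, condition on the view of $\mathcal A$ at the end of round $r-1$, on the data $V_0$ of the previous proof at that time, and on all true reports and their tags. As before, the set-up fixes at most $2n\rho$ values of $f_l$, which leaves $g_{l0}$ uniform. The check values of wire $l$ are masked by the $e_{lj}$, so they place no constraint on its other keys. Each key $(x,b)$ of wire $l$ is used for at most one tag, which is masked by $b$. So $x$ is still uniform, and (1) gives $\Pr[E_3]\le n2^{-\rho}$.

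Suppose none of the three events occurs. We show by induction on $j$ that $G^j\supseteq H'$, that every wire in $G^j$ has carried its first $j$ blocks and reports unaltered, and that the players agree on $g_{ij}$ for $i\in G^j$. This holds for $j=0$ by Lemma 4(i) and the failure of $E_1$.

Assume it for $j-1$. The players agree on all keys used in the first test, so the wires of $H'$ pass both tests. Now let $i\in G^j$. Since $l\in G^{j-1}$ and $E_3$ fails, the $j$-th report on wire $i$ is unaltered. The second test and the failure of $E_2$ then show that its $j$-th block is unaltered. This completes the induction.

**Privacy.** Let $V_0$ now consist of all the dealer's choices, all keys $g_{ij}$, all true reports, and the indices and blocks of the wires corrupted at any time. These data determine $G$ and the view of $\mathcal A$ before the delivery, since an uncorrupted wire always passes the second test.

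Call a value of $(V_0,Z)$ *good* if $G$ contains the set $H$ of wires that are never corrupted. By the induction above, the value is good except with probability $3n2^{-\rho}$.

The event that the players' choices agree with a given value of $V_0$ leaves the payloads of the wires in $H$ independent and uniform, because of the masks $e_{ij}$. The argument for Theorems 4 and 5 therefore applies to each good value. Its probability does not depend on the message, and given it the $x_i$ are uniform. The views for two messages are thus at distance at most $3n2^{-\rho}\le2^{-\kappa}$.

**Reliability.** Outside $E_1\cup E_2\cup E_3$, the players compute the same $K$ and the value of $(V_0,Z)$ is good. Given a good value, some altered share passes under the key of $\mathcal S$ with probability at most $n2^{-\rho}$. The total error is at most $4n2^{-\rho}\le2^{-\kappa}$.

**Complexity.** The public channel carries $\ell_{r-1}+n$ bits, and now $w=O(\lg(n+\kappa))$ in (2). The blocks, the reports and the delivery take $O(Jn\rho w)=O(m/h+n\rho w)$ bits per wire. The set-up does not depend on $m$. ∎

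**Corollary 2.** *For $r\ge3$, $\kappa\ge6$ and $m\ge1$, the least public cost of an $r$-round $(2^{-\kappa},2^{-\kappa})$-SMT-PD protocol is $\Theta(\lg^{(r-2)}\kappa)$. The implied constants depend only on $n$.*

*Proof.* The upper bound is Theorem 6. The lower bound follows from Theorem 3, together with the fact that the cost is at least 1 by Corollary 1. ∎

### D. Comparisons with Schemes in [4], [5]

The example in [4] has $n=30$, $\kappa=30$ and $m=2^{20}$, and uses about $2^{20}$ public bits. Even for $t=29$, protocol $\Pi_1$ sends one of 871 symbols and one of 30 symbols, which fit in 15 bits. This figure is the same for all $m$ and $\kappa$. The saving is paid for with additional rounds on the wires.

In three rounds, $\Pi_3$ keeps the optimal order of wire rate from [5] and uses $O(n^2\log(n+\kappa))$ public bits, with no dependence on $m$. Its privacy is statistical. With perfect privacy, $\Pi_2$ uses $O(n^2\log(m+n+\kappa))$ bits. Because of the factor $n^2$, these three-round bounds are aimed at a small number of wires and a large security parameter or message.

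## V. Conclusion and Further Research

For $t<n\le2t$ and small positive error, secure message transmission needs $\Theta(\log\frac n{n-t})$ bits of public discussion. Any further growth with the message length or the security parameter can be removed by interaction on the wires. For a fixed number of wires, each additional round removes one logarithm until the cost is constant.

Three questions are left open. With more than two invocations, we place the leading constant of $\log k$ only between 2 and 3. For a bounded number of rounds, our bounds do not match in their dependence on $n$. We also do not know whether perfect privacy in a bounded number of rounds forces the public cost to grow with $m$.

## Appendix: Proof of Lemma 2

Call the probability in the lemma the *collision probability* of $f$. Suppose it is at most $p$, where $p>0$. Put $\theta=\sqrt{p/N}$ and define
$$g(u_1,\dots,u_{d-1})=\{c:\Pr[f(u_1,\dots,u_{d-1},U_d)=c]\ge\theta\}.$$

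Let $c=f(U_1,\dots,U_d)$. The event $c\notin g(U_1,\dots,U_{d-1})$ has probability at most $N\theta$. The event $c\in g(U_2,\dots,U_d)$ has probability at most $p/\theta$, because given it $f$ collides with probability at least $\theta$.

If $g$ collides, one of these two events occurs. So $g$ has $d-1$ arguments, at most $2^N$ values, and collision probability at most $2\sqrt{Np}$.

Apply this step $d-1$ times, and put $A=T_{d-1}(N)$. The successive collision probabilities are bounded by $p_0=p$ and $p_{i+1}=2\sqrt{Ap_i}$. These numbers satisfy
$$\frac{p_i}{4A}=\Big(\frac{p_{i+1}}{4A}\Big)^2 .$$
The last function has one argument and at most $A$ values, so $p_{d-1}\ge1/A$. Therefore $p\ge(4A^2)^{-2^{d-1}}$, that is,
$$\log(1/p)\le2^d\big(1+T_{d-2}(N)\big)\le2^{d+1}T_{d-2}(N).$$

It remains to check that $2^{i+3}T_i(N)\le T_i(8N)$ for all $i\ge0$. Equality holds for $i=0$. If the inequality holds for $i$, then
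$$T_{i+1}(8N)\ge2^{2^{i+3}T_i(N)}\ge2^{2^{i+3}-1}\,2^{T_i(N)}\ge2^{i+4}T_{i+1}(N).$$
Thus every positive upper bound $p$ on the collision probability is at least $2^{-T_{d-2}(8N)}$. ∎
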